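# A threshold for quantum learning without quantum memory in the limit of many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine receives $N$ labelled examples from a source of $k$ unknown $d$-dimensional states and must label one more. Let $K$ be the sum of the known rank bounds of the classes, and let $\varepsilon$ be the largest fraction of $K$ held by one class. We find the optimal success probability, with and without quantum memory, up to an additive error $9\varepsilon^{1/3}$. This holds for every $N$, every $d$ and every spectrum of the mean state of the source, both in the worst case and for a uniformly random source with that spectrum. If $K\ge d$, one explicit machine without quantum memory is optimal to this accuracy. If $K<d$, a quantum memory is worth, to the same accuracy, as much as being told a $K$-dimensional subspace containing the classes. For equiprobable Haar-random pure states, with $k$, $d$ and the number of copies per class growing in proportion, we obtain both learning curves in closed form, also under depolarizing noise. They coincide if and only if $\lim k/d\ge1$. The main tool applies to any finite-dimensional bipartite state: the optimal probability of guessing a Haar-random projective measurement with small relative ranks is close to the recoverable singlet fraction.

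---

A classical learner can copy its training data and keep them for as long as it likes. A quantum learner must either protect its examples from decoherence until the test arrives, or measure them without knowing what the test will be. The second option is far cheaper, and the resulting record can be reused indefinitely. It is therefore important to know what this option costs in accuracy.

Sentís, Calsamiglia, Muñoz-Tapia and Bagan [1] found a case where it costs nothing. For two unknown pure qubit states and a balanced training set (TS) of any size, a learning machine (LM) that keeps only a classical record matches the optimal programmable discriminator [2,3], which measures the TS and the test system jointly. They asked what happens in higher dimensions and for unbalanced training sets.

Related work on classification mostly concerns two classes. Asymptotic risks are known for qubits [4,5], a gap between the two kinds of machine appears for coherent states [6], and the gap closes when very many test systems must be labelled [7]. For other tasks, a classical record is optimal for learning a unitary [8] but not an isometry [9]. Closest to our setting, Yu and Hao [10] study learning to decode one qubit. They find the classical learning curve when the accessible system is much larger than the erased one, and the order of the sample cost with quantum memory.

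Here we show that the qubit result lies on a threshold that exists in every dimension: two pure qubit states are *as many classes as dimensions*. When there are many classes, each of small relative rank, we compute the optima for generic sources on both sides of this threshold. The errors are uniform in the dimension, the size of the TS and the spectrum of the mean state. The same LM is near-optimal among machines without quantum memory on both sides. On and above the threshold it is exactly the square-root measurement of the programmable problem, for any number of classes, and this recovers the pure-state theorem of Ref. [1].

We first state and prove the general result. We then turn to explicit learning curves, estimate-and-discriminate (E&D) machines and noise. The longer calculations are in Methods.

## Results

**Sources and machines.** As in Ref. [1], we write $[\,\cdot\,]=|\cdot\rangle\langle\cdot|$. A *source* is a list of positive operators $\tau_1,\dots,\tau_k$ on $\mathbb C^d$ with total trace one. It emits the label $y$ with probability $\operatorname{tr}\tau_y$, together with the state $\tau_y/\operatorname{tr}\tau_y$. The source is unknown, but bounds $\operatorname{rank}\tau_y\le r_y$ are given. Put

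$$K=\sum_y r_y,\qquad \varepsilon=\max_y\frac{r_y}{K},\qquad \rho=\sum_y\tau_y .$$

We call $\rho$ the *mean state*. For pure classes, $K=k$ and $\varepsilon=1/k$. The TS consists of $N$ independent labelled examples. The *data* system is one more example, with its label hidden.

A *programmable machine* is any $k$-outcome POVM on the TS and the data. An *LM* measures the TS collectively and then measures the data in a way that depends on the outcome. A machine is *PPT* if its POVM elements remain positive when the data system is transposed. PPT machines include all LMs, and all protocols with two-way classical communication between the TS and the data.

Let $R=\mathbb C^K$, and split its coordinates into blocks with projectors $Q_y$ of rank $r_y$. Every source can be written as $\tau_y=ZQ_yZ^\dagger$ for a $d\times K$ matrix $Z$ with $ZZ^\dagger=\rho$. The sources with the same mean state are those given by $ZV$, $V\in\mathrm U(K)$ [11]. The *generic source with mean $\rho$* is obtained by drawing $V$ from the Haar measure.

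For a Young diagram $\mu$, let $f_\mu$ be the number of its standard tableaux and $s_\mu$ its Schur polynomial. If $\lambda$ is obtained from $\mu$ by removing a box, we write $\lambda\prec\mu$. We then set $q_{\mu\lambda}=f_\lambda/f_\mu$, and let $c_{\mu\lambda}$ be the column index minus the row index of that box. Both $p_\mu=f_\mu s_\mu(\rho)$, on diagrams with $N+1$ boxes, and $q_{\mu\lambda}$, for fixed $\mu$, are probability distributions. For $D\ge\operatorname{rank}\rho$ define

$$F_D=\frac{N+1}{K}\sum_{\mu\vdash N+1}p_\mu\Bigg(\sum_{\lambda\prec\mu}\frac{q_{\mu\lambda}}{\sqrt{D+c_{\mu\lambda}}}\Bigg)^{2}. \tag{1}$$

Terms with $p_\mu=0$ are omitted. This quantity depends on $\rho$ only through its nonzero eigenvalues, and it decreases with $D$.

**Theorem 1.** *Fix $d$, $N$ and the $r_y$. Let $\rho$ be any state on $\mathbb C^d$ of rank at most $K$.*

*(a) There are an LM and a programmable machine, both independent of $\rho$, that succeed with probability at least $F_{\max(K,d)}$ and $F_K$, respectively, on every source with mean state $\rho$.*

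*(b) On the generic source with mean $\rho$, no machine has average success above $F_K+5\varepsilon^{1/3}$, even if it is designed for this $\rho$.*

*(c) If, in addition, the eigenbasis of $\rho$ is Haar random, no PPT machine has average success above $F_d+9\varepsilon^{1/3}$, even if it is designed for the spectrum of $\rho$.*

Let $P_Q$ and $P_C$ be the optimal success probabilities of programmable machines and of LMs on the random source in (c). Theorem 1 gives

$$0\le P_Q-F_K\le5\varepsilon^{1/3},\qquad 0\le P_C-F_{\max(K,d)}\le9\varepsilon^{1/3}. \tag{2}$$

Since (a) holds for each source separately, the same inequalities hold for the optimal worst-case success over all sources whose mean state has the given spectrum.

If $K<d$ and an LM is told a $K$-dimensional subspace containing the classes, it can apply (a) inside that subspace and achieve $F_K$. Up to the errors in (2), this information is therefore equivalent to a quantum memory.

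**Corollary 2.** *If $K\ge d$, then $0\le P_Q-P_C\le5\varepsilon^{1/3}$. If $K<d$, then $P_Q-P_C$ differs from $F_K-F_d$ by at most $9\varepsilon^{1/3}$, and*

$$\frac{\theta F_K^2}{1+\theta F_K}\le F_K-F_d\le\sqrt\theta,\qquad \theta=\frac{K(d-K)}{N+1}. \tag{3}$$

Inequality (3) is proved in Methods. The numerator of $\theta$ is the number of complex parameters that specify the subspace. Thus, as $\varepsilon\to0$, a gap persists for every spectrum as long as $\theta$ and $F_K$ stay bounded away from zero, and it closes when $\theta\to0$.

**The learning machine.** Identify $Z$ with the vector $|Z\rangle=\sum_{ij}Z_{ij}|i\rangle|j\rangle\in\mathbb C^d\otimes R$. Operations on the TS alone convert the labelled examples into $[Z]^{\otimes N}$, for a random $Z$ describing the same source, and back again (see Methods). We may therefore take the TS to be $|Z\rangle^{\otimes N}$. It lives in

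$$\mathcal H_N=\operatorname{Sym}^N(\mathbb C^d\otimes R)=\bigoplus_{\lambda\vdash N}\mathcal V^d_\lambda\otimes\mathcal V^K_\lambda ,$$

where $\mathcal V_\lambda^D$ is the irreducible representation of $\mathrm U(D)$ labelled by $\lambda$. Let $\Pi_\lambda$ project onto the corresponding summand. We regard $\mathcal H_{N+1}$ as a subspace of $\mathcal H_N\otimes\mathbb C^d\otimes R$. For $\mu,\mu'\vdash N+1$,

$$\Pi_{\mu'}\Pi_\lambda\Pi_\mu=\delta_{\mu\mu'}\,q_{\mu\lambda}\Pi_\mu,\qquad \langle Z|^{\otimes(N+1)}\,\Pi_\mu\,|Z\rangle^{\otimes(N+1)}=p_\mu , \tag{4}$$

with $q_{\mu\lambda}=0$ unless $\lambda\prec\mu$.

Take $D=\max(K,d)$, and let $U$ be the upper left $d\times K$ corner of a Haar unitary of size $D$. Write $(D)_\lambda$ for the product of $D+\text{column}-\text{row}$ over the boxes of $\lambda$. For every $N$,

$$\int[U]^{\otimes N}dU=\sum_{\lambda\vdash N}\frac{N!}{(D)_\lambda}\Pi_\lambda . \tag{5}$$

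Equations (4) and (5) are standard, and we recall their derivation in Methods. By (5), the vectors

$$|e_U\rangle=\sum_{\lambda\vdash N}\sqrt{(D)_\lambda/N!}\;\Pi_\lambda|U\rangle^{\otimes N}$$

resolve the identity on $\mathcal H_N$. Our LM measures $\{[e_U]\,dU\}$ and records $U$. It later measures the data with the operators $UQ_yU^\dagger$, guessing at random on the remaining outcome $1-UU^\dagger$. For $K=d$, the first step is the covariant measurement familiar from unitary learning [8].

Every $K\times K$ matrix $X$ satisfies $\sum_y\|Q_yXQ_y\|_2^2\ge|\operatorname{tr}X|^2/K$. Applying this to $X=U^\dagger Z$ shows that the success probability is at least

$$\frac1K\int\big|\langle e_U|Z^{\otimes N}\rangle\,\langle U|Z\rangle\big|^2dU .$$

By (4), the amplitude inside the integral equals

$$\sum_\mu h_\mu\,\langle U^{\otimes(N+1)}|\Pi_\mu|Z^{\otimes(N+1)}\rangle,\qquad h_\mu=\sum_{\lambda\prec\mu}q_{\mu\lambda}\sqrt{(D)_\lambda/N!}.$$

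Integrating with (5) gives $K^{-1}\sum_\mu p_\mu h_\mu^2\,(N+1)!/(D)_\mu$. Since $(D)_\mu=(D)_\lambda(D+c_{\mu\lambda})$, this is $F_D$. This proves the first half of Theorem 1(a).

**Programmable machines.** For $K\ge d$ the LM already achieves $F_K$. For $K<d$ we precede it with a known joint reduction of the dimension [14,10]. Apply the Schur transform to all $N+1$ $d$-level systems. Replace the register $\mathcal V_\mu^d$ by the maximally mixed state on $\mathcal V_\mu^K$, and invert the Schur transform of $(\mathbb C^K)^{\otimes(N+1)}$.

Write $Z=TZ'$, where $T:\mathbb C^K\to\mathbb C^d$ is an isometry. The map $T^{\otimes(N+1)}$ acts only on the registers $\mathcal V_\mu$. The reduction therefore turns the examples and the data into those of the source $WZ'$ on $\mathbb C^K$, with $W$ Haar random. The nonzero spectrum of the mean state is unchanged, so the LM for $d=K$ now achieves $F_K$. This completes the proof of (a).

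**Optimality.** The upper bounds rest on a result that assumes no symmetry. For a state $\omega$ on $B\otimes R$, with $B$ of any finite dimension, let

$$\mathcal S(\omega)=\max_{J\ge0,\ \operatorname{tr}_RJ\le1/K}\operatorname{tr}J\omega=\min_{Y\otimes1\ge\omega}\frac{\operatorname{tr}Y}{K}. \tag{6}$$

This is the largest singlet fraction with $R$ that a channel acting on $B$ can produce, and it equals $2^{-H_{\min}(R|B)}/K$ [15]. Let

$$P_V(\omega)=\max_{\{M_y\}}\sum_y\operatorname{tr}\big[(M_y\otimes VQ_yV^\dagger)\,\omega\big]$$

be the optimal probability of guessing, from $B$, the outcome of the measurement $\{VQ_yV^\dagger\}$ on $R$.

**Theorem 3.** *For every such $\omega$, and Haar-random $V\in\mathrm U(K)$,*

$$\mathcal S(\omega)\le\mathbb E_V P_V(\omega)\le\mathcal S(\omega)+5\varepsilon^{1/3}.$$

Berta, Coles and Wehner [16] proved an exact relation of this kind for *pretty good* guessing and recovery. Passing from it to optimal strategies by the Barnum–Knill inequality [18] loses a square root. Theorem 3 removes that loss when $\varepsilon$ is small. Its proof is in Methods.

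Take $B=\mathcal H_N\otimes\mathbb C^d$ and define

$$\Omega=\mathbb E\,[Z]^{\otimes N}\otimes[Z],\qquad \widetilde\Omega=\mathbb E\,[Z]^{\otimes N}\otimes[\bar Z].$$

The average is over the source of part (b) for $\Omega$, and over the source of part (c) for $\widetilde\Omega$. Labelling the data means guessing the outcome of $\{Q_y\}$ on the last reference system $R$. Hence the optimum in (b) is $P_{V=1}(\Omega)$. The partial transposes of the elements of a PPT machine also form a POVM, so its success is at most $P_{V=1}(\widetilde\Omega)$.

For both states, a unitary on $R$ can be compensated by a unitary on $\mathcal H_N$. Thus $P_V$ does not depend on $V$, and Theorem 3 bounds it directly. In Methods we prove

$$\mathcal S(\Omega)\le F_K,\qquad \mathcal S(\widetilde\Omega)\le F_d+4K^{-1/2}. \tag{7}$$

Since $K^{-1/2}\le\varepsilon^{1/3}$, parts (b) and (c) of Theorem 1 follow.

**Any number of classes.** Above the threshold there is also an exact statement.

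**Proposition 4.** *Let $K\ge d$, with $k$, $N$ and $\rho$ arbitrary. The POVM of our LM coincides, on the support of the ensemble, with the square-root measurement of the states $\operatorname{tr}_R(Q_y\Omega)$. On the generic source, its error probability is therefore at most twice that of the best programmable machine.*

The second assertion follows from the first and the bound $P_{\rm sqrt}\ge P_{\rm opt}^2$ [18]. The first is proved in Methods, where we also deduce the exact optimality found in Ref. [1].

**Memory of the LM.** The guarantee of Theorem 1(a) uses the distribution of $U$ only through its moment (5) of order $N+1$, which also fixes the moment of order $N$. By Carathéodory's theorem, $(\dim\mathcal H_{N+1})^2$ weighted matrices reproduce this moment. The record then takes at most $2Kd\log_2(N+2)$ bits, and it can be reused for any number of data systems.

**Learning curves.** Let $S$ be a semicircular random variable with mean zero and variance one, and put

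$$\Phi(\gamma)=\Big(\mathbb E\,(1+\gamma+\sqrt\gamma\,S)^{-1/2}\Big)^2 .$$

Then $\Phi(\gamma)=\Phi(1/\gamma)/\gamma$. For $\gamma\le1$ we have $\Phi(\gamma)={}_2F_1(-\tfrac12,\tfrac12;2;\gamma)^2$, which decreases strictly from $1$ to $64/(9\pi^2)$.

**Theorem 5.** *Fix $\alpha,x\in(0,\infty)$, put $\eta=x/(1+x)$, and let $d\to\infty$.*

*(a) Let $|Z\rangle$ be a Haar-random unit vector, with $K/d\to\alpha$, $N/(Kd)\to x$ and $\varepsilon\to0$. The optima for this prior satisfy*

$$P_Q\to\Phi(\alpha/\eta),\qquad P_C\to\begin{cases}\Phi(\alpha/\eta),&\alpha\ge1,\\ \eta\,\Phi(\alpha\eta),&\alpha\le1.\end{cases} \tag{8}$$

*The two limits are equal if and only if $\alpha\ge1$.*

*(b) The same limits hold for $k$ equiprobable, independent Haar-random pure states with exactly $n$ training copies of each, where $k/d\to\alpha$ and $n/d\to x$.*

*(c) In (b), let every copy, including the data, be replaced by $v[\psi_y]+(1-v)1/d$, with $v\in(0,1]$ fixed. The limits are then $v$ times those in (8), evaluated at $vx$ in place of $x$.*

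**E&D machines.** In the setting of Theorem 5(b), suppose that each class is estimated separately by the optimal covariant measurement, and that the data measurement is then optimized. The estimates $\hat\psi_y$ are independent and Haar distributed. The posterior mean of $[\psi_y]$ is

$$\frac{n}{n+d}[\hat\psi_y]+\frac{d}{n+d}\,\frac1d .$$

The optimal success probability for $k$ *known* Haar-random states tends to $\Phi(\alpha)$. The lower bound is due to Montanaro [19]. For the upper bound, apply Theorem 3 to $\omega=[Z]$, for which $\mathcal S=(\operatorname{tr}\sqrt\rho)^2/K\to\Phi(\alpha)$ by the Marchenko–Pastur law. The class probabilities of a Haar-random $|Z\rangle$ are asymptotically equal, as shown in Methods. Hence

$$P_{\rm E\&D}\to\eta\,\Phi(\alpha).$$

By the two properties of $\Phi$ above, this is strictly below the limit of $P_C$ for every $\alpha$ and $x$. In Ref. [1] the disadvantage of E&D appears at order $1/n$. Here it appears in the leading term. For $n=d$ the limits are:

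| | programmable | LM | E&D |
|---|---|---|---|
| $k=d$ | 0.435 | 0.435 | 0.360 |
| $k=d/2$ | 0.721 | 0.468 | 0.435 |

**Robustness.** Theorem 1 already allows mixed classes, unequal class probabilities and the statistical fluctuations of the TS. Theorem 5(c) shows that, in its limit, depolarization does not move the threshold. As found for qubits in Ref. [1], $n$ noisy copies are asymptotically worth $vn$ pure ones.

## Discussion

For generic sources with many classes of small relative rank, the optimal performance is described by the single function $F_D$. With a quantum memory, $D$ is the total rank of the classes. Without one, $D$ is the larger of that rank and the dimension. The only operation for which the memory is needed is a joint compression of the TS and the data into the span of the classes.

Three restrictions should be kept in mind. First, the error terms are additive and are informative only for small $\varepsilon$. They do not resolve the $1/N$ excess risk at a fixed number of classes, where Proposition 4 is our only comparison. Second, the upper bounds concern generic or worst-case sources, and a structured family may be easier to learn. Third, we have not addressed the circuit complexity of the LM.

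It would be interesting to find the best exponent in Theorem 3, and to interpolate between $F_d$ and $F_K$ using a bounded number of memory qubits.

## Methods

### Schur–Weyl identities

Write $m_\lambda^D=\dim\mathcal V_\lambda^D=f_\lambda(D)_\lambda/|\lambda|!$. For $\lambda\prec\mu$ this gives

$$\frac{m_\mu^D}{m_\lambda^D}=\frac{D+c_{\mu\lambda}}{|\mu|\,q_{\mu\lambda}}. \tag{9}$$

Apply Schur–Weyl duality to the $d$-level systems and to the reference systems separately. The range of $\Pi_\mu$ is then $\mathcal V_\mu^d\otimes\mathcal V_\mu^K$ tensored with a maximally entangled vector of two Specht modules. The branching rule for the symmetric group gives the first identity in (4), and Schur sampling of $\rho^{\otimes(N+1)}$ gives the second.

Consequently $q_{\mu\lambda}^{-1/2}\Pi_\lambda\Pi_\mu$ is an isometric intertwiner from $\mathcal V_\mu^d\otimes\mathcal V_\mu^K$ into $(\mathcal V_\lambda^d\otimes\mathbb C^d)\otimes(\mathcal V_\lambda^K\otimes R)$. Pieri's rule is multiplicity free, so this map is the product of the two Clebsch–Gordan embeddings, up to a phase.

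Let $\Pi_\mu^B$ project onto the $\mathcal V_\mu^d$-isotypic part of $B=\mathcal H_N\otimes\mathbb C^d$. The operator $\operatorname{tr}_R\Pi_\mu$ commutes with $\mathrm U(K)$, so it is block diagonal in $\lambda$. By (9),

$$(N+1)\operatorname{tr}_R\Pi_\mu=\sum_{\lambda\prec\mu}(K+c_{\mu\lambda})\,\Pi_\lambda\Pi_\mu^B . \tag{10}$$

Finally, the left side of (5) is a scalar on each summand, by Schur's lemma. All $\min(K,d)$ singular values of $U$ equal one, so the scalar is $f_\lambda m_\lambda^{\min(K,d)}/(m_\lambda^dm_\lambda^K)=N!/(D)_\lambda$. This is the classical relation between the Fock and Hardy norms of matrix polynomials [13].

### Purifying the training set

We use the random purification channel of Tang, Wright and Zhandry [12]. For every state $\sigma$ of rank at most $r$, it maps $\sigma^{\otimes n}$ exactly to the average of $[\phi]^{\otimes n}$ over uniformly random purifications $\phi\in\mathbb C^d\otimes\mathbb C^r$. The case $r>d$ follows from $r=d$ by a random embedding of the reference.

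Sort the examples by label, obtaining counts $n_y$, and apply this channel to each class. Then embed $\bigotimes_y\operatorname{Sym}^{n_y}(\mathbb C^d\otimes Q_yR)$ into $\mathcal H_N$ by the symmetrizing isometry. The counts are multinomial, so the output is the average of $[ZV]^{\otimes N}$ over Haar-random $V\in\prod_y\mathrm U(r_y)$. All these matrices $ZV$ describe the same source.

Conversely, measuring $\{Q_y\}$ on each copy of $|Z\rangle$ and discarding $R$ returns the labelled examples. Both conversions act on the TS alone, so they preserve the classes of LMs and of PPT machines.

### Proof of Theorem 3

For the lower bound, apply the optimal channel to $B$ and measure its output with $\{\bar VQ_yV^T\}$. On the maximally entangled state the two outcomes always agree.

For the upper bound we truncate a Gaussian operator series. Haagerup and Musat [17] used truncation to obtain noncommutative Khintchine inequalities. Here we need a version with leading constant one.

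*Normalization.* Restrict $B$ to the support of $\omega_B$. Let $Y$ be optimal in (6), and set

$$\delta=\varepsilon^{2/3},\qquad Y'=Y+\frac{\varepsilon K}{\delta}\,\omega_B,\qquad A=Y'^{-1/2}\,\omega\,Y'^{-1/2}.$$

Then $0\le A\le1$, $\operatorname{tr}_RA\le\delta/(\varepsilon K)$ and $\operatorname{tr}Y'/K=\mathcal S+\varepsilon^{1/3}$.

For a $K\times r$ matrix $g$ with columns $g_c$, define an operator from $B\otimes R\otimes\mathbb C^r$ to $B$ by

$$X(g)=\sum_c\big(\langle g_c|A^{1/2}\big)\otimes\langle c| .$$

It satisfies $Y'^{1/2}X(g)X(g)^\dagger Y'^{1/2}=\operatorname{tr}_R(gg^\dagger\omega)$.

For a tuple of operators $T_y$ with range in $B$, put

$$\|(T_y)\|_*=\max_{\{M_y\}}\Big(\sum_y\operatorname{tr}M_yT_yT_y^\dagger\Big)^{1/2},$$

where the maximum is over POVMs. This is a seminorm, and it is at most $(\sum_y\|T_y\|_2^2)^{1/2}$. If $V_y$ is the $y$th block of columns of $V$, then

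$$\sqrt{P_V(\omega)}=\big\|\big(Y'^{1/2}X(V_y)\big)\big\|_* .$$

*A Gaussian estimate.* Let $g$ have independent standard complex Gaussian entries, with $r\le\varepsilon K$. Write $X=X(g)=\sum_a\xi_aX_a$, where the $\xi_a$ are independent standard complex Gaussians. Then

$$A':=\sum_aX_a^\dagger X_a=A\otimes1\le1,\qquad L:=\sum_aX_aX_a^\dagger=r\operatorname{tr}_RA\le\delta,$$

and $\operatorname{tr}Y'L=r$.

Define $h_{abc}=\xi_a\bar\xi_b\xi_c-\delta_{ab}\xi_c-\delta_{bc}\xi_a$ and $T_{abc}=X_aX_b^\dagger X_c$. Then

$$X(X^\dagger X-A')=LX+\sum_{abc}h_{abc}T_{abc}.$$

The $h_{abc}$ are orthogonal to the $\xi_a$, and

$$\mathbb E\,h_{abc}\bar h_{a'b'c'}=\delta_{bb'}(\delta_{aa'}\delta_{cc'}+\delta_{ac'}\delta_{ca'}).$$

Expanding $\sum(T_{abc}-T_{cba})(T_{abc}-T_{cba})^\dagger\ge0$ gives $\sum T_{abc}T_{cba}^\dagger\le\sum T_{abc}T_{abc}^\dagger$. Moreover,

$$\sum_{abc}T_{abc}T_{abc}^\dagger=\sum_{ab}X_aX_b^\dagger LX_bX_a^\dagger\le\delta\sum_aX_aA'X_a^\dagger\le\delta L .$$

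Therefore

$$\mathbb E\,X(X^\dagger X-A')^2X^\dagger\le L^3+2\delta L\le3\delta L. \tag{11}$$

Let $H=X^\dagger X+1-A'$, so that $H\ge X^\dagger X$. Let $\varphi(t)=\min(1,t^{-1/2})$, with $\varphi(0)=1$. Split $X=X'+X''$, where $X'=X\varphi(H)$. Then $\|X'\|^2\le\|\varphi(H)H\varphi(H)\|\le1$. Since $(1-\varphi(t))^2\le(t-1)^2/4$ and $H-1=X^\dagger X-A'$, Eq. (11) gives

$$\mathbb E\,\|Y'^{1/2}X''\|_2^2\le\tfrac34\,\delta r. \tag{12}$$

*Return to Haar measure.* Take $w_y$ independent of $V$ and distributed as $(g^\dagger g)^{1/2}$, with $r=r_y$. By polar decomposition, each $g_y=V_yw_y$ is a standard Gaussian matrix. No independence between different $y$ will be needed. Split $X(g_y)=X_y'+X_y''$ as above, and write

$$X(V_y)=\frac{X_y'}{\sqrt K}+\frac{X_y''}{\sqrt K}+X\Big(V_y-\frac{g_y}{\sqrt K}\Big).$$

Multiply by $Y'^{1/2}$ and consider the three resulting tuples.

Since $\|X_y'\|\le1$, the first has squared seminorm at most $\operatorname{tr}Y'/K$. By (12), the second has mean squared seminorm at most $3\delta/4$. For the third, averaging over $V_y$ gives

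$$\mathbb E\,\Big\|Y'^{1/2}X\Big(V_y-\frac{g_y}{\sqrt K}\Big)\Big\|_2^2=\frac1K\,\mathbb E\operatorname{tr}\Big(1-\frac{w_y}{\sqrt K}\Big)^2\le\frac1K\,\mathbb E\operatorname{tr}\Big(1-\frac{w_y^2}{K}\Big)^2=\frac{r_y^2}{K^2}.$$

These terms sum to at most $\varepsilon$. Minkowski's inequality now yields

$$\sqrt{\mathbb E P_V}\le\sqrt{\mathcal S+\varepsilon^{1/3}}+\Big(\frac{\sqrt3}2+1\Big)\varepsilon^{1/3}.$$

If $0\le s\le1$, $a,e\ge0$ and $s\le a+e$, then $s^2\le a^2+2e$. Hence $\mathbb EP_V\le\mathcal S+(3+\sqrt3)\varepsilon^{1/3}$, which proves the theorem. ∎

### Singlet fraction of $\Omega$

Here and in the next subsection, $J\ge0$ and $\operatorname{tr}_RJ\le1/K$. We repeatedly use

$$\operatorname{tr}J(T\otimes1_R)\le\operatorname{tr}T/K\qquad\text{for }T\ge0. \tag{13}$$

Invariance under $\mathrm U(K)$ gives $\Omega=\sum_\mu p_\mu\Omega_\mu$, where $\Omega_\mu=\sigma_\mu\otimes1/m_\mu^K$ and $\sigma_\mu$ is a state on $\mathcal V_\mu^d$. The Clebsch–Gordan description above shows that

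$$\Pi_\lambda\Omega_\mu\Pi_\lambda\le\frac{q_{\mu\lambda}}{m_\mu^K}\;\sigma_\mu\otimes1_{\mathcal V_\lambda^K}\otimes1_R .$$

By (13) and (9),

$$\operatorname{tr}(J\,\Pi_\lambda\Omega_\mu\Pi_\lambda)\le\frac{q_{\mu\lambda}m_\lambda^K}{Km_\mu^K}=\frac{N+1}{K}\,\frac{q_{\mu\lambda}^2}{K+c_{\mu\lambda}} .$$

As in the argument for unitary learning [8], we now use the triangle inequality:

$$\|J^{1/2}\Omega_\mu^{1/2}\|_2\le\sum_{\lambda\prec\mu}\|J^{1/2}\Pi_\lambda\Omega_\mu^{1/2}\|_2 .$$

Squaring and averaging over $\mu$ gives $\operatorname{tr}J\Omega\le F_K$.

### Singlet fraction of $\widetilde\Omega$

With a Haar-random eigenbasis, $\mathbb E[Z]^{\otimes(N+1)}=M:=\sum_\mu u_\mu\Pi_\mu$, where $u_\mu=p_\mu/(m_\mu^dm_\mu^K)$. Let $a_s$ be the bosonic annihilation operators on $\bigoplus_N\mathcal H_N$, with $s$ labelling the product basis of $\mathbb C^d\otimes R$. Then

$$(N+1)\,\widetilde\Omega=\sum_{s,t}a_tMa_s^\dagger\otimes|s\rangle\langle t| .$$

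We bound separately the blocks $\Pi_\lambda\widetilde\Omega\,\Pi_{\lambda'}$ with $\lambda\ne\lambda'$ and those with $\lambda=\lambda'$.

*Off-diagonal blocks.* Creation and annihilation operators add and remove one box. An off-diagonal block therefore vanishes unless $\mu=\lambda\cup\lambda'$ has $N+1$ boxes. In that case $\nu=\lambda\cap\lambda'$ has $N-1$ boxes. The commutator $[a_t,a_s^\dagger]$ is a scalar and does not contribute, so

$$\Pi_\lambda a_tMa_s^\dagger\Pi_{\lambda'}=u_\mu\Pi_\lambda a_ta_s^\dagger\Pi_{\lambda'}=u_\mu\Pi_\lambda a_s^\dagger\Pi_\nu a_t\Pi_{\lambda'} .$$

Thus the block equals $u_\mu C_\lambda C_{\lambda'}^\dagger/(N+1)$, where $C_\lambda=\sum_s\Pi_\lambda a_s^\dagger\Pi_\nu\otimes|s\rangle$.

The map $C_\lambda$ is an intertwiner for $\mathrm U(d)\times\mathrm U(K)$, where the last factor $\mathbb C^d\otimes R$ carries the conjugate representation. Hence $C_\lambda^\dagger C_\lambda=z\,\Pi_\nu$ for a scalar $z$. Taking traces and using (4) one level lower gives

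$$z=Nq_{\lambda\nu}\,\frac{m_\lambda^dm_\lambda^K}{m_\nu^dm_\nu^K}.$$

The range of $C_\lambda$ lies in $\mathcal V_\nu^d\otimes\mathcal V_\lambda^K\otimes R$, where $\mathcal V_\nu^d$ is its unique copy in $\mathcal V_\lambda^d\otimes\overline{\mathbb C^d}$. Using (13), (9) and $c_{\lambda\nu}=c_{\mu\lambda'}$, we obtain

$$\operatorname{tr}JC_\lambda C_\lambda^\dagger\le\frac{z\,m_\nu^dm_\lambda^K}{K}=\frac{K+c_{\mu\lambda'}}{K}\,m_\lambda^dm_\lambda^K=\frac{m_\mu^dm_\mu^K\,(N+1)^2q_{\mu\lambda}^2}{K(d+c_{\mu\lambda})}\cdot\frac{K+c_{\mu\lambda'}}{K+c_{\mu\lambda}} .$$

The last factor cancels against its counterpart in the bound for $\lambda'$. By the Cauchy–Schwarz inequality,

$$\big|\operatorname{tr}(J\,\Pi_\lambda\widetilde\Omega\,\Pi_{\lambda'})\big|\le\frac{N+1}{K}\;\frac{p_\mu\,q_{\mu\lambda}\,q_{\mu\lambda'}}{\sqrt{(d+c_{\mu\lambda})(d+c_{\mu\lambda'})}} .$$

These are the cross terms of (1) with $D=d$, so their sum is at most $F_d$.

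*Diagonal blocks.* Their total contribution is $\operatorname{tr}J_0\widetilde\Omega$, where $J_0$ is the average of $\sum_\lambda\Pi_\lambda J\Pi_\lambda$ over $\mathrm U(d)\times\mathrm U(K)$. This operator satisfies the same constraints as $J$.

The representation $(\mathcal V_\lambda^d\otimes\overline{\mathbb C^d})\otimes(\mathcal V_\lambda^K\otimes\bar R)$ is multiplicity free, so $J_0$ is a scalar on each of its irreducible components. Let $P_{\lambda\kappa}$ project onto the component $\kappa$ of $\mathcal V_\lambda^K\otimes\bar R$. Its partial trace over $R$ is $m_\kappa^K/m_\lambda^K$ times the identity. The constraint on $J_0$ therefore implies

$$J_0\le T:=\bigoplus_\lambda\sum_\kappa\frac{m_\lambda^K}{Km_\kappa^K}\;1\otimes P_{\lambda\kappa}.$$

The operator $T$ acts trivially on the data system. There are at most $K$ values of $\kappa$ for each $\lambda$, so $\operatorname{tr}_RT\le1$.

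Let $\phi\in\mathcal H_N$ be a unit vector. Let $\zeta\in\mathbb C^d\otimes R$ have norm at most one, Schmidt rank $\ell$, and reduced operators $\zeta_d$ and $\zeta_R$. We have two bounds:

$$\langle\phi,\zeta|J_0|\phi,\zeta\rangle\le\|\zeta_R\|,\qquad \langle\phi,\zeta|J_0|\phi,\zeta\rangle\le\ell/K .$$

The first follows from $J_0\le T$. The second follows from $[\zeta]\le\ell\,\zeta_d\otimes1_R$ and (13).

Split $|\bar Z\rangle$ into the Schmidt terms with squared coefficient above $K^{-1/2}$ and the rest. The first part has $\ell\le\sqrt K$, and the second has $\|\zeta_R\|\le K^{-1/2}$. Each has expectation at most $K^{-1/2}$, so their sum has expectation at most $4K^{-1/2}$. This completes the proof of (7). ∎

### Derivation of Eq. (3)

Put $\Delta=d-K$ and $b=(N+1)/K$, so that $\theta=\Delta/b$. If $t=(K+c)^{-1/2}$, then $(d+c)^{-1/2}=t/\sqrt{1+\Delta t^2}$. This function is concave in $t\ge0$, and its square is concave in $t^2$. Applying Jensen's inequality first to $q_{\mu\lambda}$ and then to $p_\mu$ gives

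$$F_d\le\frac{F_K}{1+\theta F_K}, \tag{14}$$

which is the lower bound in (3).

For the upper bound, let $\chi_\mu$ be the measure that gives mass

$$\frac{m_\lambda^K}{Km_\mu^K}=\frac{b\,q_{\mu\lambda}}{K+c_{\mu\lambda}}$$

to the point $K+c_{\mu\lambda}$, for each $\lambda\prec\mu$. These masses sum to at most one, because $\mathcal V_\mu^K\otimes\bar R$ contains every such $\mathcal V_\lambda^K$. Place the remaining mass at $0$. For $D\ge K$,

$$F_D=\frac1b\sum_\mu p_\mu\Big(\int\frac{g}{\sqrt{g+D-K}}\,d\chi_\mu(g)\Big)^2, \tag{15}$$

where the integrand is zero at $g=0$. Now

$$0\le\sqrt g-\frac{g}{\sqrt{g+\Delta}}\le\frac{\Delta\sqrt g}{g+\Delta}\le\frac{\sqrt\Delta}2 .$$

Minkowski's inequality gives $\sqrt{F_K}-\sqrt{F_d}\le\sqrt\theta/2$. Both quantities are at most one, by Theorem 1(a), so $F_K-F_d\le\sqrt\theta$. ∎

### The square-root measurement

Let $K\ge d$. Then $UU^\dagger=1$, and the LM has POVM elements $E_y=\int[e_U]\otimes UQ_yU^\dagger\,dU$. Let $\Pi_{\rm sym}$ project onto $\mathcal H_{N+1}$, and put $\Sigma_y=\operatorname{tr}_R(Q_y\Pi_{\rm sym})$. Equation (5) of order $N+1$ gives

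$$E_y=\Lambda\,\Sigma_y\,\Lambda,\qquad \Lambda=\sum_{\lambda\prec\mu}\sqrt{\frac{N+1}{K+c_{\mu\lambda}}}\;\Pi_\lambda\Pi_\mu^B .$$

By (10), $\Lambda=(\sum_y\Sigma_y)^{-1/2}$. Thus $\{E_y\}$ is the square-root measurement of the $\Sigma_y$.

The states of the generic source are $\operatorname{tr}_R(Q_y\Omega)=W\Sigma_y$, where $W=\bigoplus_\mu p_\mu\sigma_\mu/m_\mu^K$ acts only on the factors $\mathcal V_\mu^d$ of $B$. The $\Sigma_y$ commute with $\mathrm U(d)$, and hence with $W$. The factor $W$ therefore cancels from the square-root measurement on its support. This proves Proposition 4. ∎

For pure classes, $\Sigma_y$ preserves the counts $n_1,\dots,n_k$. For fixed counts, it equals $(n_y+1)/(N+1)$ times the projector that symmetrizes the data with class $y$. When $k=d=2$ and $n_1=n_2$, the two operators are equal multiples of the average states of Ref. [1]. Jordan's lemma reduces their discrimination to one-dimensional blocks and pairs of equiprobable pure states. The square-root measurement is optimal in each block, so the LM is exactly optimal for every size of the TS.

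### Proof of Theorem 5(a)

The prior is a mixture of the random sources in Theorem 1(c), and the machines of Theorem 1(a) do not depend on $\rho$. Hence (2) holds with $F_D$ averaged over $\rho$. After this average, $p_\mu$ is the distribution of $\mu$ in the maximally mixed state on $\mathcal H_{N+1}$.

We show that $\chi_\mu$, rescaled by $b$, tends to a Marchenko–Pastur law. Limits of this type for Young diagrams go back to Biane [20]. We give a direct derivation.

Define $\Gamma=\sum_{ij}a_{ij}^\dagger\otimes|j\rangle\langle i|$, mapping $B$ to $\mathcal H_{N+1}\otimes R$. Then $\Gamma^\dagger\Gamma=(N+1)\operatorname{tr}_R\Pi_{\rm sym}$. By (10), the spectral distribution of

$$G=\Gamma\Gamma^\dagger=\sum_{j,j'}\Big(\sum_ia_{ij}^\dagger a_{ij'}\Big)\otimes|j\rangle\langle j'|$$

on the block $\mu$ is $\chi_\mu$. The invariant operator $G_p=K^{-1}\operatorname{tr}_RG^p$ thus equals $\int g^p\,d\chi_\mu$ on that block.

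In the maximally mixed state on $\mathcal H_{N+1}$,

$$\langle a_{s_1}^\dagger\cdots a_{s_p}^\dagger a_{t_1}\cdots a_{t_p}\rangle=\frac{(N+1)N\cdots(N+2-p)}{Kd\,(Kd+1)\cdots(Kd+p-1)}\sum_{\pi\in S_p}\prod_l\delta_{s_l,t_{\pi(l)}} .$$

The prefactor tends to $x^p$. After normal ordering, the expectation of any fixed word is therefore a sum over pairings of creators with annihilators. Each pairing contributes its Kronecker deltas times a weight that does not depend on the indices. This weight tends to a product, with a factor $x$ for each pair ordered as $a^\dagger\cdots a$ and a factor $1+x$ for each pair ordered as $a\cdots a^\dagger$.

The index sums are those of the genus expansion of a Wishart matrix [21]. In $\operatorname{tr}_RG^p$ a pairing has at most $p+1$ index loops, with equality exactly when it is noncrossing. In a noncrossing pairing, the region immediately inside an arc that opens with $a^\dagger$ is a loop of size $d$. The region immediately inside an arc that opens with $a$ is a loop of size $K$. The outer loop cancels the factor $K^{-1}$. Since $b/d\to x$,

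$$\frac{\langle G_p\rangle}{b^p}\to\sum_{\text{noncrossing}}\gamma^{\#\{\text{arcs opening with }a\}},\qquad \gamma=\frac{(1+x)\alpha}{x}=\frac\alpha\eta .$$

These Narayana polynomials are the moments of the Marchenko–Pastur law $\chi$ with mean one and variance $\gamma$. In $\langle G_p^2\rangle$, pairings that connect the two words have at most $2p$ loops, compared with $2p+2$ for the leading terms. The variance of $G_p/b^p$ therefore vanishes, and all moments of the rescaled $\chi_\mu$ converge in probability.

The measure $t\,d\chi(t)$ is the law of $1+\gamma+\sqrt\gamma S$. The integrand in (15) is at most $\sqrt g$, and the squared integral divided by $b$ is at most one. We may thus pass to the limit. If $(D-K)/b\to s\ge0$, then

$$\mathbb E F_D\to\Big(\mathbb E\,(1+\gamma+s+\sqrt\gamma S)^{-1/2}\Big)^2 .$$

For $s=0$ this is $\Phi(\alpha/\eta)$. For $D=d\ge K$ we have $s=(1-\alpha)/x$, and

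$$1+\gamma+s+\sqrt\gamma S=\frac{1+\alpha\eta+\sqrt{\alpha\eta}\,S}{\eta},$$

which gives $\eta\Phi(\alpha\eta)$. This proves (8). For $\alpha<1$ the limits differ, by (14) averaged over $\rho$, because $\theta\to(1-\alpha)/x>0$. ∎

### Balanced training sets and noise

*Proof of Theorem 5(b).* Take $r_y=1$ in part (a). The columns of $Z$ are then $\sqrt{\pi_y}\,\psi_y$, where the $\psi_y$ are independent Haar vectors and $\pi$ is an independent Dirichlet$(d,\dots,d)$ vector. Since $k$, $d$ and $N/k$ are of the same order, Chernoff bounds and a union bound give

$$\max_y|k\pi_y-1|\to0,\qquad \max_y|kn_y/N-1|\to0$$

in probability.

Fix $\delta>0$. With probability tending to one, a random TS of size $(1+\delta)kn$ contains a balanced TS with $n$ copies per class. Conversely, a balanced TS can simulate a random one of size $(1-\delta)kn$, by sampling $\pi$ and the labels classically. Replacing $\pi$ by the uniform distribution for the data label changes the success probability by $o(1)$. Both simulations act on the TS alone. Letting $\delta\to0$ and using the continuity of (8) in $x$ proves the claim. ∎

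*Proof of Theorem 5(c).* Noise on the data changes any success probability $P$ into $vP+(1-v)/k$. It remains to treat the TS. Each noisy copy is a pure copy with probability $v$ and is maximally mixed otherwise. The noisy TS can thus be simulated from $(v+\delta)n$ pure copies per class, except with probability $o(1)$. This gives the upper bounds.

For the lower bounds we purify each class, in the spirit of Ref. [23]. Put $m=\lfloor(v-\delta)n\rfloor$, with $0<\delta<v$. Measure the Young diagram $\lambda$ of the $n$ copies and discard the multiplicity space. If $\lambda_1-\lambda_2\ge m$, use the Cartan embedding

$$\mathcal V_\lambda^d\subset\mathcal V^d_{(\lambda_1-m,\lambda_2,\dots)}\otimes\operatorname{Sym}^m\mathbb C^d$$

and keep the second factor. Otherwise output the maximally mixed state on $\operatorname{Sym}^m\mathbb C^d$. This channel is covariant.

Let $\beta_1=v+(1-v)/d$ and $\beta_2=(1-v)/d$ be the two largest eigenvalues of a noisy copy. O'Donnell and Wright [22] proved that

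$$\mathbb E(\lambda_1+\dots+\lambda_j)\le n(\beta_1+\dots+\beta_j)+O(j\sqrt n),$$

with a universal constant. Let $\hat n$ count the copies in the state $\psi$. It commutes with the measurement of $\lambda$, satisfies $\hat n\le\lambda_1$, and is binomial with mean $n\beta_1$. It follows that $\mathbb E(\lambda_1-\hat n)=O(\sqrt n)$ and $\mathbb E\lambda_2=o(n)$. Hence $\lambda_1-\lambda_2\ge m$ with probability tending to one.

Under the embedding, $\hat n=\hat n'+\hat n''$, and $\hat n'\le\lambda_1-m$. Thus $m-\hat n''\le\lambda_1-\hat n$. The single-copy fidelity $\mathbb E\,\hat n''/m$ of the output therefore tends to one.

After averaging over $\psi$, the output is maximally mixed on $\operatorname{Sym}^m\mathbb C^d$. Its joint state with a pure data system from the same class is invariant on $\operatorname{Sym}^m\mathbb C^d\otimes\mathbb C^d$, which has only two irreducible components. This joint state is therefore $s$ times its noiseless counterpart plus $1-s$ times the maximally mixed state, for some real $s$. The single-copy fidelity equals $s+(1-s)/d$, so $s\to1$.

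The classes are independent. A machine with success $P$ on $m$ pure copies per class therefore has success exactly $sP+(1-s)/k$ on the purified TS. The purification acts on the TS alone, and letting $\delta\to0$ finishes the proof. ∎

## References

1. G. Sentís, J. Calsamiglia, R. Muñoz-Tapia and E. Bagan, *Robust optimal quantum learning without quantum memory*, arXiv:1208.0663; see also Sci. Rep. **2**, 708 (2012).
2. J. A. Bergou and M. Hillery, Phys. Rev. Lett. **94**, 160501 (2005).
3. A. Hayashi, M. Horibe and T. Hashimoto, Phys. Rev. A **72**, 052306 (2005).
4. M. Guţă and W. Kotłowski, New J. Phys. **12**, 123032 (2010).
5. M. Fanizza, A. Mari and V. Giovannetti, *Optimal universal learning machines for quantum state discrimination*, arXiv:1805.03477.
6. G. Sentís, M. Guţă and G. Adesso, EPJ Quantum Technol. **2**, 17 (2015).
7. A. Monràs, G. Sentís and P. Wittek, Phys. Rev. Lett. **118**, 190503 (2017).
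8. A. Bisio, G. Chiribella, G. M. D'Ariano, S. Facchini and P. Perinotti, Phys. Rev. A **81**, 032324 (2010).
9. S. Yoshida, J. Miyazaki and M. Murao, *Quantum advantage in storage and retrieval of isometry channels*, arXiv:2507.10784.
10. Z.-F. Yu and P.-X. Hao, *Quantum memory for learning to decode a qubit*, arXiv:2612.50897.
11. L. P. Hughston, R. Jozsa and W. K. Wootters, Phys. Lett. A **183**, 14 (1993).
12. E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622. See also Theorem 1.1 of A. Pelecanos, J. Spilecki, E. Tang and J. Wright, arXiv:2511.15806.
13. J. Faraut and A. Korányi, J. Funct. Anal. **88**, 64 (1990).
14. S. Yoshida, A. Soeda and M. Murao, Quantum **7**, 957 (2023).
15. R. König, R. Renner and C. Schaffner, IEEE Trans. Inf. Theory **55**, 4337 (2009).
16. M. Berta, P. J. Coles and S. Wehner, Phys. Rev. A **90**, 062127 (2014).
17. U. Haagerup and M. Musat, J. Funct. Anal. **250**, 588 (2007).
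18. H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).
19. A. Montanaro, Commun. Math. Phys. **273**, 619 (2007).
20. P. Biane, Int. Math. Res. Not. **2001**, 179 (2001).
21. A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).
22. R. O'Donnell and J. Wright, *Efficient quantum tomography*, Proc. 48th ACM STOC, 899 (2016).
23. J. I. Cirac, A. K. Ekert and C. Macchiavello, Phys. Rev. Lett. **82**, 4344 (1999). For higher dimensions see Z. Li, E. Theil, A. W. Harrow and I. Chuang, arXiv:2605.21457.
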